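# The generalized Linden–Winter inequality without the structure of quantum Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Majenz showed that every finite-dimensional state $\rho_{ABCD}$ with $I(A:C|B)=I(B:C|A)=0$ satisfies
$$I(C:AB)\le I(C:D)+I(A:B|D).$$
His proof rests on the Hayden–Jozsa–Petz–Winter classification of the states that saturate strong subadditivity. We give a short proof, under the same assumptions and for states of any rank, from strong subadditivity itself and elementary matrix analysis. One derivative turns each constraint into a matrix identity. One partial trace then shows that the matrices involved commute, and the classical argument applies. No recovery map, sufficiency theorem or decomposition of an operator algebra is used. We also reprove, with one explicit vector, that the inequality is independent of the Shannon and von Neumann type inequalities and of the four-party constrained inequalities of Linden–Winter and Cadney–Linden–Winter.

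## 1 Introduction

Linear inequalities between marginal entropies are the standard tool for proving that an information processing task is impossible. For the von Neumann entropy the basic one is strong subadditivity. Further inequalities are known to hold under constraints, namely when certain conditional mutual informations vanish.

The first result of Majenz's thesis [Maj18] is an inequality of this kind. If $A-B-C$ and $B-A-C$ are both exact Markov chains in a finite-dimensional state, then $I(C:AB)\le I(C:D)+I(A:B|D)$. This theorem, including its independence statement, is our subject. The thesis also treats decoupling, port based teleportation and non-malleability, which are separate topics and are not considered here.

For random variables the inequality is easy. The two Markov conditions give $p(\cdot|a)=p(\cdot|a,b)=p(\cdot|b)$ whenever $p(a,b)>0$. The conditional distribution of $C$ is thus a random variable that $A$ and $B$ both know. In the quantum case the difficulty is to find bases in which such a statement makes sense. Earlier proofs obtain them from the general structure theory of quantum Markov chains. We obtain them by diagonalizing commuting Hermitian matrices, which are read off from $\ln\sigma_{AC}-\ln\sigma_A$ and $\ln\sigma_{BC}-\ln\sigma_B$ for a noisy version $\sigma$ of the state.

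Section 2 fixes notation and reviews earlier work. Section 3 contains the complete proof.

## 2 Entropy inequalities

### 2.1 Notation and standard facts

All Hilbert spaces are finite-dimensional, and $\tau_C=\mathbb 1_C/|C|$. Tensor factors of the identity are usually omitted. We use natural logarithms. For $M\ge0$, the matrix $\ln M$ is defined to be zero on the kernel of $M$, and $H(M)=-\operatorname{tr}M\ln M$.

Strong subadditivity [LR73] is the inequality
$$I(A:C|B):=H(AB)+H(BC)-H(ABC)-H(B)\ge0. \tag{1}$$
Multiplying $\rho_{ABC}$ by $\lambda>0$ multiplies this expression by $\lambda$, so (1) holds for unnormalized $\rho_{ABC}\geq 0$ too. Besides (1), we use three textbook facts.

* *Data processing.* Local channels on $A$ and $B$ do not increase $I(A:B|D)$. This is (1) applied to a Stinespring dilation.
* *Classical registers.* A state $\sum_kp_k|k\rangle\langle k|_K\otimes\rho^{(k)}_S$ has $H(S|K)=\sum_kp_kH(\rho^{(k)}_S)$ and $H(K|S)\ge0$. If $S$ contains a copy of $K$, then $H(K|S)=0$.
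* *Derivative of a trace.* If $f$ is smooth and $M(t)$ is a smooth curve of Hermitian matrices, then $\frac{d}{dt}\operatorname{tr}f(M(t))=\operatorname{tr}\big[f'(M(t))M'(t)\big]$.

### 2.2 Entropy vectors and independence

A four-party state assigns an entropy to each subset of $\{A,B,C,D\}$. Expressions such as $I(A:B|D)_w$ make sense for any real vector $w$ indexed by these subsets, with $w(\emptyset)=0$. Such a vector obeys the *Shannon type* inequalities if it is monotone and submodular. It then also obeys the *von Neumann type* inequalities, in which monotonicity is relaxed to $H(B|A)+H(B|C)\ge0$.

An *instance* of an inequality is obtained by substituting pairwise disjoint, possibly empty, sets of parties for its arguments. A vector *obeys* a constrained inequality if it satisfies every instance whose constraints it meets. An inequality is *independent* of a list of others if some vector obeys the whole list but not the inequality in question.

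### 2.3 Earlier constrained inequalities

The constraints that concern us are
$$I(A:C|B)=I(B:C|A)=0. \tag{2}$$
The next two theorems are quoted only because the independence statement refers to them. Their validity is not used below.

**Theorem 1** (Linden and Winter, [LW05]). *If $\rho_{ABCD}$ satisfies (2) and $I(A:B|D)=0$, then $I(C:D)\ge I(C:AB)$.*

**Theorem 2** (Cadney, Linden and Winter, three- and four-party cases of Theorems 1′, 5 and 5′ in [CLW12]). *If $\rho_{ABCD}$ satisfies (2), then*
$$I(A:B|D)+I(A:B|CD)+H(D|ABC)+H(D)\ge I(C:AB), \tag{3a}$$
$$I(A:B|D)+I(A:B|C)+I(C:D)\ge I(C:AB), \tag{3b}$$
$$I(A:B|D)+I(A:B|C)+I(A:B|CD)+H(C)+H(D)+H(CD|AB)\ge 2I(C:AB), \tag{3c}$$
$$2I(A:B|C)+H(C)+H(C|AB)\ge I(C:AB). \tag{3d}$$

In [Maj18], inequality (3a) is printed without the term $H(D)$. Our independence proof covers that version as well.

### 2.4 Double Markov chains

The classical consequence of (2) described in the introduction is known as the double Markov property [CK11, Problem 16.25]. Kaced and Romashchenko [KR13] use it for a direct proof of the classical case of Theorem 5 below, which they write as a conditional Ingleton inequality.

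The quantum arguments in [LW05], [CLW12] and [Maj18] apply the structure theorem of Hayden, Jozsa, Petz and Winter [HJPW04] to both constraints, and then reconcile the two resulting direct sums of tensor products. That theorem is in turn built on Petz's recovery theorem and the Koashi–Imoto decomposition. Hayashi and Zhao have recently given two further treatments of quantum double Markov chains. The first [HZ26a] again starts from [HJPW04]. The second [HZ26b] uses the Jenčová–Petz theory of sufficient subalgebras.

Lemma 4 below follows from these structure results. Our contribution is a direct proof of it that makes them unnecessary here. Several ingredients come from elsewhere.

* The identity in Lemma 3 is the equality condition of Ruskai [Rus02] and Petz [Pet03]. Obtaining such identities from a first variation is also a known idea, see [MFM+16, Appendix E] and [KLL+24]. We include a proof that covers singular states.
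* Mixing with a product state to control supports also appears in [HZ26b, Lemma 2].
* Expanding in an operator basis of one tensor factor, in order to get commuting matrices on the other, is familiar from commuting Hamiltonians [BV05].
* The closing entropy estimate (9) is the one used in [Maj18], and its last steps have a counterpart in [CLW12].

## 3 A direct proof of the generalized Linden–Winter inequality

### 3.1 One Markov condition

By strong subadditivity, a Markov chain minimizes the conditional mutual information. The first lemma says that the gradient vanishes at this minimum.

**Lemma 3** (cf. [Rus02, Pet03]). *If $\rho=\rho_{ABC}$ has $I(A:C|B)=0$, then*
$$(\ln\rho_{ABC}-\ln\rho_{AB})\,\rho=(\ln\rho_{BC}-\ln\rho_B)\,\rho .$$

*Proof.* Let $M(t)=M_0+tM_1+t^2M_2$ be positive semidefinite for all real $t$. We first check that the usual formula
$$\frac{d}{dt}\Big|_{t=0}H(M(t))=-\operatorname{tr}\big[M_1(\mathbb 1+\ln M_0)\big] \tag{4}$$
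holds even if $M_0$ is singular. Positivity for both signs of $t$ forces $\langle\phi|M_1|\phi\rangle=0$ for all $\phi\in\ker M_0$. By the min-max principle, the $\dim\ker M_0$ smallest eigenvalues of $M(t)$ are therefore $O(t^2)$. The other eigenvalues tend to the positive eigenvalues of $M_0$. Choose a smooth $f$ that equals $x\ln x$ near the latter and equals $x$ near $0$. Then $H(M(t))=-\operatorname{tr}f(M(t))+o(t)$ and $f'(M_0)=\mathbb 1+\ln M_0$, which gives (4).

Now set
$$L=\ln\rho_{ABC}+\ln\rho_B-\ln\rho_{AB}-\ln\rho_{BC},\qquad \rho(t)=(\mathbb 1+tL)\,\rho\,(\mathbb 1+tL)\ge0 .$$
By (1), the function $t\mapsto I(A:C|B)_{\rho(t)}$ has a minimum at $t=0$. We apply (4) to each of its four entropies. The contributions of $\mathbb 1$ cancel, and we are left with
$$0=\operatorname{tr}\big[(L\rho+\rho L)L\big]=2\,\|L\rho^{1/2}\|_2^2 .$$
Hence $L\rho=0$. ∎

### 3.2 Two Markov conditions

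The second lemma is the quantum form of the equation $p(\cdot|a)=p(\cdot|b)$. From here on we take the Hilbert spaces of $A$ and $B$ to be the supports of $\rho_A$ and $\rho_B$. This changes no entropy.

**Lemma 4.** *Let $\rho_{ABC}$ satisfy (2). Then there are orthonormal bases $\{|a\rangle\}$ of $A$ and $\{|b\rangle\}$ of $B$, probability distributions $p,q$, and states $\alpha_a,\beta_b$ on $C$ such that*
$$\rho_{AC}=\sum_ap_a|a\rangle\langle a|\otimes\alpha_a,\qquad \rho_{BC}=\sum_bq_b|b\rangle\langle b|\otimes\beta_b, \tag{5}$$
*and $\alpha_a=\beta_b$ whenever $\langle ab|\rho_{AB}|ab\rangle>0$.*

*Proof.* Let $\sigma=\frac12(\rho_{ABC}+\rho_{AB}\otimes\tau_C)$. This state results from a channel acting on $C$, so it satisfies (2) by data processing. It has $\sigma_{AB}=\rho_{AB}$, its support is that of $\rho_{AB}\otimes\mathbb 1_C$, and $\sigma_{AC}$ and $\sigma_{BC}$ are invertible. Fix a Hermitian basis $\{G_j\}$ of the matrices on $C$, and write
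$$X:=\ln\sigma_{AC}-\ln\rho_A=\sum_jX_j\otimes G_j,\qquad Y:=\ln\sigma_{BC}-\ln\rho_B=\sum_jY_j\otimes G_j,$$
with Hermitian $X_j$ on $A$ and Hermitian $Y_j$ on $B$. By Lemma 3, both $X\sigma$ and $Y\sigma$ equal $(\ln\sigma-\ln\sigma_{AB})\sigma$. Thus $X-Y$ vanishes on the support of $\sigma$, that is,
$$(X-Y)(\rho_{AB}\otimes\mathbb 1_C)=0. \tag{6}$$

Comparing coefficients of $G_j$ gives $(X_j-Y_j)\rho_{AB}=0$, and hence $X_j\sigma=Y_j\sigma$. We subtract the adjoint of this equation and trace out $B$:
$$[X_j,\sigma_{AC}]=\operatorname{tr}_B[X_j,\sigma]=\operatorname{tr}_B[Y_j,\sigma]=0. \tag{7}$$
The last equality holds because $Y_j$ acts only on the system being traced out. Tracing out $C$ as well gives $[X_j,\rho_A]=0$. So $X_j$ commutes with both logarithms in the definition of $X$, and
$$0=[X_j,X]=\sum_i[X_j,X_i]\otimes G_i .$$
Therefore $\rho_A$ and all the $X_j$ commute with one another.

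Let $\{|a\rangle\}$ be a common eigenbasis. Then $\rho_A=\sum_ap_a|a\rangle\langle a|$ and $X=\sum_a|a\rangle\langle a|\otimes x_a$ for Hermitian matrices $x_a$ on $C$. Exponentiating $\ln\rho_A+X$ gives $\sigma_{AC}=\sum_ap_a|a\rangle\langle a|\otimes e^{x_a}$. This is the first half of (5), with $\alpha_a=2e^{x_a}-\tau_C$. Each $\alpha_a$ is a state because it equals $\langle a|\rho_{AC}|a\rangle/p_a$. Exchanging $A$ and $B$ gives $Y=\sum_b|b\rangle\langle b|\otimes y_b$ and the second half of (5), with $\beta_b=2e^{y_b}-\tau_C$.

Finally, placing (6) between $\langle ab|$ and $|ab\rangle$ gives
$$(x_a-y_b)\,\langle ab|\rho_{AB}|ab\rangle=0,$$
which proves the last claim. ∎

### 3.3 The inequality and its independence

**Theorem 5** (Majenz, [Maj18]). *Every finite-dimensional state $\rho_{ABCD}$ with $I(A:C|B)=I(B:C|A)=0$ satisfies*
$$I(C:AB)\le I(C:D)+I(A:B|D). \tag{8}$$
*This constrained inequality is independent of the Shannon type inequalities, the von Neumann type inequalities and the inequalities of Theorems 1 and 2, taken together.*

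*Proof of the inequality.* Measure $A$ and $B$ in the bases of Lemma 4. Of the outcomes $a$ and $b$, keep only the classical labels $K=\alpha_a$ and $K'=\beta_b$, which take values in a finite set of matrices. Let $\omega_{KK'CD}$ be the resulting state. Then $\omega_{CD}=\rho_{CD}$. By Lemma 4, $K=K'$ with probability one, and
$$H(C|K)_\omega=\sum_ap_aH(\alpha_a)=H(C|A)_\rho .$$
It follows that
$$\begin{aligned}
I(C:AB)_\rho=I(C:A)_\rho&=I(C:K)_\omega\\
&\le I(C:KD)_\omega\\
&=I(C:D)_\rho+H(K|D)_\omega-H(K|CD)_\omega\\
&\le I(C:D)_\rho+I(K:K'|D)_\omega\\
&\le I(C:D)_\rho+I(A:B|D)_\rho .
\end{aligned}\tag{9}$$
The first line uses $I(B:C|A)_\rho=0$ and the preceding display. The second line is strong subadditivity, and the third is an identity. The fourth uses $H(K|CD)_\omega\ge0=H(K|K'D)_\omega$. The last is data processing for the two local measurements. ∎

*Proof of independence.* For a set $S$ of parties, let $u_S(J)=1$ if $J$ meets $S$, and $u_S(J)=0$ otherwise. Up to normalization this is the entropy vector of a random bit shared by $S$, so it is monotone and submodular. The quantity $I(J_1:J_2|J_3)_{u_S}$ equals $1$ if $S$ meets $J_1$ and $J_2$ but not $J_3$, and equals $0$ otherwise.

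Let $v$ be the well-known Vámos vector. It equals $2$ on single parties, $3$ on pairs other than $CD$, and $4$ on $CD$ and on all sets of three or four parties. It is monotone. It is also submodular, because for distinct parties $i,j,k,l$ the quantities
$$I(i:j)_v=4-v(ij),\qquad I(i:j|k)_v=v(ik)+v(jk)-6,\qquad I(i:j|kl)_v=4-v(kl)$$
are nonnegative. Hence
$$w=3v+3u_{ABD}+u,\qquad\text{where }u=u_{AB}+u_{AD}+u_{BD}+u_{CD}+u_D,$$
obeys all Shannon and von Neumann type inequalities. The values we need are as follows.

| | $v$ | $u_{ABD}$ | $u$ | $w$ |
|---|---|---|---|---|
| $I(A:C\vert B)$ and $I(B:C\vert A)$ | 0 | 0 | 0 | 0 |
| $I(C:AB)$ | 1 | 0 | 0 | 3 |
| $I(C:D)$ | 0 | 0 | 1 | 1 |
| $I(A:B\vert D)$ | 0 | 0 | 1 | 1 |
| $I(A:B\vert C)$ | 0 | 1 | 1 | 4 |
| $I(A:B\vert CD)$ | 0 | 0 | 1 | 1 |
| $H(D\vert ABC)$ | 0 | 0 | 1 | 1 |
| $I(A:B)$ | 1 | 1 | 1 | 7 |

Thus $w$ satisfies (2) and violates (8), since $3>1+1$.

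It remains to show that $w$ obeys Theorems 1 and 2. Consider an instance $(A',B',C',D')$ for which $w$ meets the constraints (2). If one of $A',B',C'$ is empty, the constraints give $I(C':A'B')_w=0$. All the conclusions then hold, since every term on their left-hand sides is nonnegative.

Suppose that $A',B',C'$ are nonempty. No party of $C'$ can form one of the pairs $AB,AD,BD,CD$ with a party of $A'\cup B'$, since the corresponding term of $u$ would make a constraint positive. Only the pairs $AC$ and $BC$ remain, and $A'\cup B'$ has at least two elements. So $C'=C$ and $\{A',B'\}=\{A,B\}$. The inequalities are symmetric in their first two arguments, which leaves two cases.

* If $D'=D$, the table shows that the left-hand sides of (3a)–(3d) are at least $3,6,6,8$, even without the terms $H(D)$. The right-hand sides are $3,3,6,3$.
* If $D'=\emptyset$, then (3d) is unchanged, and the term $I(A:B)_w=7$ alone suffices for (3a)–(3c).

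In both cases $I(A:B|D')_w>0$, so the third constraint of Theorem 1 is not met. Hence $w$ obeys both theorems. ∎

> **Summary**
>
> * Each Markov condition is a minimum in strong subadditivity, so a derivative turns it into a matrix identity.
> * For the noisy state $\sigma$, the two identities give $X_j\sigma=Y_j\sigma$. A partial trace shows that the $X_j$ commute, and likewise the $Y_j$.
> * Measuring $A$ and $B$ in the joint eigenbases gives both parties the same classical label, and (8) follows.
> * One integer vector proves independence.

## 4 Conclusion

In finite dimensions, the generalized Linden–Winter inequality requires no classification of quantum Markov chains. The proof never describes $\rho_{ABC}$ itself, and never has to show that a measurement leaves this state undisturbed. The two marginals in (5) and the agreement of the labels are enough. Theorem 1 is the case $I(A:B|D)=0$ of (8), so it is reproved as well.

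The argument does use that the constraints hold exactly, since Lemma 3 is a statement about minimizers. It therefore does not address the unconstrained inequality conjectured in [LW05].

## Bibliography

[BV05] S. Bravyi and M. Vyalyi. Commutative version of the local Hamiltonian problem and common eigenspace problem. *Quantum Inf. Comput.* 5:187–215, 2005.

[CK11] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.

[CLW12] J. Cadney, N. Linden and A. Winter. Infinitely many constrained inequalities for the von Neumann entropy. *IEEE Trans. Inf. Theory* 58:3657–3663, 2012. arXiv:1107.0624.

[HJPW04] P. Hayden, R. Jozsa, D. Petz and A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Commun. Math. Phys.* 246:359–374, 2004.

[HZ26a] M. Hayashi and J. Zhao. Double Markovity for quantum systems. arXiv:2601.09995, 2026.

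[HZ26b] M. Hayashi and J. Zhao. Sufficient algebras for conditional double Markovity. arXiv:2611.37023, 2026.

[KLL+24] I. H. Kim, X. Li, T.-C. Lin, J. McGreevy and B. Shi. Conformal geometry from entanglement. arXiv:2404.03725, 2024.

[KR13] T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inf. Theory* 59, 2013. arXiv:1207.5742.

[LR73] E. H. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14:1938–1941, 1973.

[LW05] N. Linden and A. Winter. A new inequality for the von Neumann entropy. *Commun. Math. Phys.* 259:129–138, 2005. arXiv:quant-ph/0406162.

[Maj18] C. Majenz. *Entropy in Quantum Information Theory – Communication and Cryptography*. PhD thesis, University of Copenhagen. arXiv:1810.10436, 2018.

[MFM+16] R. Mahajan, C. D. Freeman, S. Mumford, N. Tubman and B. Swingle. Entanglement structure of non-equilibrium steady states. arXiv:1608.05074, 2016.

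[Pet03] D. Petz. Monotonicity of quantum relative entropy revisited. *Rev. Math. Phys.* 15:79–91, 2003. arXiv:quant-ph/0209053.

[Rus02] M. B. Ruskai. Inequalities for quantum entropy: a review with conditions for equality. *J. Math. Phys.* 43:4358–4375, 2002. arXiv:quant-ph/0205064.
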